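# SECOND-ORDER SUFFICIENT OPTIMALITY CONDITIONS WITH AND WITHOUT HILBERT STRUCTURE

Claude

*Autonomous unpublished manuscript*

## § 1. INTRODUCTION

Let $X$, $Y$ be real Banach spaces, $C\subset X$ a closed convex set and $K\subset Y$ a closed convex cone. For smooth maps $f:X\to\mathbb R$ and $F:X\to Y$, consider the problem

$$(\mathrm I)\quad\begin{cases}\text{minimize } f(x),\\ \text{subject to } F(x)\in K,\ x\in C.\end{cases}$$

Let $\bar x$ be a feasible point, regular in the sense of Zowe and Kurcyusz [3], and let $L$ be the closure of the linearizing cone at $\bar x$. The second-order sufficient condition of Luu [1] requires the Hessian $Q$ of the Lagrangian to satisfy, for some $\sigma>0$,

$$Q(x)\geqslant\sigma\|x\|^2\quad\text{for all }x\in L.\tag{1.1}$$

The earlier condition of Maurer and Zowe [2] leads to (1.1) after a change of $Q$ of rank one.

These conditions are stated in arbitrary Banach spaces. However, if $L$ is a subspace, (1.1) makes it isomorphic to a Hilbert space (see [4]), and this is one reason why two norms are used in optimal control [5], [6]. Similarly, a Banach space is isomorphic to a Hilbert space if it is reflexive and carries a Legendre form [7], or if it carries a strongly convex function with Lipschitz derivative [8].

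Under inequality constraints $L$ is only a cone, and $Q$ may be indefinite on $L-L$. Is (1.1) still a Hilbert space condition? Precisely, must there be a bounded operator $T$ from $X$ into a Hilbert space with $\|Tx\|\geqslant\|x\|$ on $L$? Equivalently, must some convex function, twice differentiable at $0$, grow quadratically on $L$?

The closest earlier work known to us is that of Kalton, Konyagin and Veselý [9]. They show that in spaces of type 2, and in some others, every quadratic form is majorized by a nonnegative one, which gives a positive answer there. They also show that such majorization fails in $L^p$ for $p<2$.

We prove that the answer is nevertheless positive in $L^p(0,1)$ for all $1\leqslant p\leqslant\infty$, and that it is negative in general. For the space-time control spaces $L^q(0,1;L^p(0,1))$ with $1<p,q<\infty$, there are exactly three cases.

| Exponents | Convex functions with quadratic growth on a cone $L$ satisfying (1.1) |
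|---|---|
| $p,q\geqslant2$, or $q<2$ and $p\leqslant 2$ | There is always a nonnegative quadratic form. |
| $p<2=q$ | There is always one with Lipschitz derivative. For some $L$, none is twice differentiable at $0$. |
| $p<2<q$ or $q<2<p$ | For some $L$, none has a Lipschitz derivative and none is twice differentiable at $0$. |

Section 2 contains the positive results. It also shows that $T$ can be taken of finite rank when $X$ has no complemented copy of $\ell_2$. Section 3 gives a necessary and sufficient condition for spaces of the form $L^2(Y)$, and for all Banach spaces when cones are replaced by closed convex sets. Section 4 treats exponents on opposite sides of 2. In Section 5 we classify the mixed-norm spaces in any number of variables, with exponents in $(1,\infty)$, and return to Problem (I).

## § 2. CASES IN WHICH COERCIVITY FORCES A HILBERT STRUCTURE

A *quadratic form* on $X$ is a function $Q(x)=B(x,x)=\langle Ax,x\rangle$, where $B$ is a bounded symmetric bilinear form and $A:X\to X^*$ is the associated operator. We put $\|Q\|=\|B\|$. A form is *nonnegative* if it is so on the whole space. Derivatives are Fréchet derivatives, $p'$ is the exponent conjugate to $p$, and $|\cdot|_2$ is the norm of $\ell_2$.

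A function $g$, defined near a point $\bar x$ of a set $D$, has *quadratic growth on $D$ at $\bar x$* if, for some $\sigma>0$,

$$g(x)\geqslant g(\bar x)+\sigma\|x-\bar x\|^2\quad\text{for all }x\in D\text{ near }\bar x.$$

For cones we always take $\bar x=0$.

**DEFINITION 2.1.** *A closed convex cone $L\subset X$ is called coercive if some quadratic form satisfies (1.1), and Hilbertian if some nonnegative form does.*

*The space $X$ has property* (H) *if all its coercive cones are Hilbertian. It has property* (S) *if for each coercive cone $L$ there is a function with quadratic growth on $L$ which is convex and has a Lipschitz derivative on a ball around $0$.*

Nonnegative forms are the functions $\|Tx\|^2$, where $T$ is a bounded operator into a Hilbert space. Thus (H) is the property discussed in Section 1, and (H) implies (S). Both properties are isomorphic invariants. They pass to complemented subspaces, since a form can be extended by composing it with a projection.

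**LEMMA 2.1.** *A closed convex cone $L$ is coercive if and only if some function twice differentiable at $0$ has quadratic growth on $L$. It is Hilbertian if and only if this function can be chosen convex.*

*Proof.* Necessity is clear. Suppose that $g(x)=g(0)+\ell(x)+Q(x)+o(\|x\|^2)$ has quadratic growth on $L$. For small $\rho>0$, every $x\in L$ of norm $\rho$ satisfies $Q(x)\geqslant\sigma\rho^2/4$ or $\ell(x)\geqslant\sigma\rho^2/4$. By homogeneity, $Q+c\ell^2$ satisfies (1.1), with another constant, when $c$ is large. If $g$ is convex, this form is nonnegative. ∎

*Remark 2.1.* In [2], inequality (1.1) is required only for those $x\in L$ with $\ell(x)\leqslant\beta\|x\|$, for a certain $\ell\in X^*$ and some $\beta>0$. The form $Q+c\ell^2$ again shows that $L$ is coercive.

**LEMMA 2.2.** *Let $Q(x)\geqslant\|x\|^2$ on a convex cone $L$. Let $x_1,x_2,\dots\in L$ be unit vectors with $|B(x_m,x_n)|\leqslant2^{-m-n}$ for $m\ne n$. Then $Ua=\sum a_nx_n$ defines an isomorphism of $\ell_2$ onto a complemented subspace of $X$.*

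*Proof.* The off-diagonal part of the matrix $G=(B(x_m,x_n))$ has Hilbert–Schmidt norm at most $1/3$. Hence $\frac23I\leqslant G\leqslant(\|Q\|+1)I$ on $\ell_2$. If $a\geqslant0$ is finitely supported, then $Ua\in L$, so

$$\|Ua\|^2\leqslant\langle Ga,a\rangle\leqslant(\|Q\|+1)|a|_2^2 .$$

Splitting a general $a$ into its positive and negative parts, we see that $U$ is bounded. Since $U^*AU=G$, the operator $G^{-1}U^*A$ is a left inverse of $U$. ∎

**THEOREM 2.1.** *Let $L$ be a coercive cone in a Banach space $X$. Then at least one of the following holds:*

*a) there are $x_1^*,\dots,x_m^*\in X^*$ such that $\|x\|\leqslant\max_i|\langle x_i^*,x\rangle|$ on $L$;*

*b) $L$ contains a sequence equivalent to the unit vector basis of $\ell_2$ whose closed span is complemented in $X$.*

*Proof.* Normalize $Q$ so that $\sigma=1$. If a) fails, any finite set of functionals can be made arbitrarily small at some unit vector of $L$. Applying this successively to $Ax_1,\dots,Ax_{n-1}$, we obtain a sequence as in Lemma 2.2. ∎

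*Remark 2.2.* The spaces $L^1(\mu)$, $L^\infty(\mu)$, $\ell_p$ with $p\neq2$, and the spaces of continuous functions on compact sets contain no complemented copy of $\ell_2$ (see [10]). They therefore have (H). In these spaces a coercive cone is the union of the finitely many convex cones $\{x\in L:\pm\langle x_i^*,x\rangle\geqslant\|x\|\}$. On each of them a linear functional satisfies the first-order condition of [1, Theorem 3.2].

For $\mathbf p=(p_1,\dots,p_d)\in(1,\infty)^d$, let $L^{\mathbf p}=L^{p_1}(L^{p_2}(\cdots L^{p_d}))$. Each variable ranges over $(0,1)$, and $p_1$ is the outermost exponent. The dual space is $L^{\mathbf p'}$. We use three known facts.

1. If all $p_i\geqslant2$, then $L^{\mathbf p}$ has an equivalent norm with modulus of smoothness of power type 2 [11, Theorem 1.f.1].
2. The square of such a norm has a Lipschitz derivative [12, Section IV.5].
3. On a space with such a norm, each quadratic form $Q$ satisfies $|Q|\leqslant P$ for some quadratic form $P$ [9, Theorems 1.2 and 1.6].

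**THEOREM 2.2.** *Let $X=L^{\mathbf p}$ with $\mathbf p\in(1,\infty)^d$.*

*a) If all $p_i\geqslant2$, then $X$ has* (H).

*b) If $p_1,\dots,p_m<2$ and $p_i=2$ for $i>m$, where $1\leqslant m\leqslant d$, then $X$ has* (H).

*c) If all $p_i\leqslant2$, then $X$ has* (S).

*Proof.* Part a) follows from facts 1 and 3. For the other parts, let $Q(x)\geqslant\|x\|^2$ on $L$. Then $\|Ax\|\geqslant\|x\|$ on $L$. To prove c), renorm $X^*$ as in fact 1 and take the square of the new norm of $Ax$.

The proof of b) is in the spirit of Kadec and Pełczyński [13]. Here $X^*$ embeds continuously into $L^2=L^2((0,1)^d)$. We claim that the nonnegative form $\|Ax\|_{L^2}^2$ satisfies (1.1).

Otherwise there are unit vectors $x_n\in L$ such that $y_n=Ax_n\to0$ in $L^2$. The $y_n$ are bounded in $X^*$ and $L^2$ is dense in $X$, so $\langle y_n,x\rangle\to0$ for each $x\in X$. After passing to a subsequence, Lemma 2.2 applies and gives a bounded operator $U$.

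Let $v_n$ be the integral of $y_n^2$ over the last $d-m$ variables. The $v_n$ are bounded in the reflexive space $V=L^{(p_1'/2,\dots,p_m'/2)}$ and tend to $0$ in $L^1$. Hence they tend to $0$ weakly in $V$. Given $\varepsilon>0$, Mazur's lemma yields a finite convex combination with

$$\Big\|\Big(\sum\lambda_ny_n^2\Big)^{1/2}\Big\|_{X^*}=\Big\|\sum\lambda_nv_n\Big\|_V^{1/2}\leqslant\varepsilon .$$

By the inequalities of Cauchy–Schwarz, Hölder and Khintchine,

$$1\leqslant\sum\lambda_n\langle y_n,x_n\rangle\leqslant\varepsilon\Big\|\Big(\sum\lambda_nx_n^2\Big)^{1/2}\Big\|_X\leqslant\sqrt2\,\varepsilon\,\mathbb E\Big\|\sum\pm\sqrt{\lambda_n}\,x_n\Big\|_X\leqslant\sqrt2\,\varepsilon\|U\|,$$

where $\mathbb E$ is the average over signs. This is false for small $\varepsilon$. ∎

## § 3. THE SPACES $L^2(Y)$ AND GENERAL CONVEX CONSTRAINTS

The following property weakens the majorization studied in [9].

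**DEFINITION 3.1.** *A Banach space $Y$ has property* (D′) *if for every quadratic form $Q$ on $Y$ and every $c>0$ there is a nonnegative form $P$ such that*

$$Q(y)\leqslant P(y)+c\|y\|^2\quad\text{for all }y\in Y.\tag{3.1}$$

Taking $c=\sigma/2$, we see that (D′) implies (H).

**THEOREM 3.1.** *For a Banach space $Y$, consider the following statements:*

(i) *$Y$ has* (D′);

(ii) *whenever a function twice differentiable at $\bar x$ has quadratic growth at $\bar x$ on a closed convex set $D\subset Y$, so does some convex function twice differentiable at $\bar x$;*

(iii) *$\ell_2(Y)$ has* (H).

*Then* (iii) ⇒ (i) ⇔ (ii). *In particular,* (H) *and* (D′) *are equivalent for any space $X$ isomorphic to $\ell_2(X)$, for example $X=L^2(0,1;Y)$.*

We first describe the failure of (D′) in finite terms.

**LEMMA 3.1.** *If $Y$ fails* (D′), *there are a form $Q$ with $\|Q\|\leqslant1$ and a number $c\in(0,1)$ with the following property. For each $\varepsilon>0$ there are unit vectors $y_1,\dots,y_m$ such that $Q(y_i)>c$ for all $i$ and*

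$$\min_iP(y_i)<\varepsilon^2\quad\text{for every nonnegative form }P\text{ with }\|P\|\leqslant1.$$

*Proof.* Choose $Q$ and $c$ for which (3.1) is impossible, scaled so that $\|Q\|\leqslant1$. For each nonnegative $P$ there is a unit vector $y$ with $1\geqslant Q(y)>\varepsilon^{-2}P(y)+c$. Thus the sets $\{P:P(y)<\varepsilon^2\}$, with $\|y\|=1$ and $Q(y)>c$, cover the set of nonnegative forms of norm at most 1. In the topology of pointwise convergence this is an open cover of a compact set. Take a finite subcover. ∎

*Proof of Theorem 3.1.* (i) ⇒ (ii). Let $\ell+Q$ be the nonconstant part of the second-order Taylor polynomial at $\bar x$, and let $\sigma$ be the growth constant. Apply (3.1) with $c=\sigma/2$. Then $\ell(x-\bar x)+P(x-\bar x)$ has quadratic growth on $D$.

(ii) ⇒ (i). Suppose that $Y=\mathbb R\oplus Y_0$ fails (D′). Then so does $Y_0$, because a mixed term $2t\ell(y)$ is majorized by the nonnegative form $t^2+\ell(y)^2$. List consecutively the finite sets given by Lemma 3.1 for $Y_0$ and $\varepsilon=1,\frac12,\frac13,\dots$. We obtain unit vectors $y_n\in Y_0$ with $Q(y_n)>c$ and $\liminf P(y_n)=0$ for every nonnegative form $P$.

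Choose $\tau_n>0$ with $\sum_{n>m}\tau_n\leqslant\tau_m/m$ for all $m$. Let $D$ be the closure of the convex set of pairs $(t,y)$ such that

$$y=\sum a_ny_n\ \text{ (a finite sum)},\qquad|a_n|\leqslant\tau_n,\qquad t\geqslant\sum\tau_n|a_n|/n .$$

For such pairs $\sum_{m\ne n}|a_ma_n|\leqslant2t$. Hence $Q(y)\geqslant c|a|_2^2-2t$ and $\|y\|^2\leqslant|a|_2^2+2t$, which gives

$$Q(y)+5t\geqslant c\|y\|^2+t .$$

So $Q(y)+5t$ has quadratic growth on $D$ at $0$.

Now let $g$ be convex and twice differentiable at $0$, with quadratic Taylor term $P$. The mean of $g-g(0)$ over the two points $(\tau_n^2/n,\pm\tau_ny_n)\in D$ is $\tau_n^2(P(0,y_n)+o(1))$. Therefore $g$ does not have quadratic growth on $D$.

(iii) ⇒ (i). Suppose that $Y$ fails (D′), and take $Q$, $c$ from Lemma 3.1. Extend $Q$ to $Z=\ell_2(Y)$ by $Q(z)=\sum Q(z_l)$, keeping the letter $B$ for its bilinear form.

*Step 1.* For each $n$ there is a finite set $U_n$ of unit vectors in $Z$ such that

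$$Q(u)>c,\qquad|B(u,u')|\leqslant c/8\quad(u,u'\in U_n,\ u\ne u'),\tag{3.2}$$

$$\min_{u\in U_n}P(u)<4^{-n}\quad\text{for each nonnegative form }P\text{ on }Z\text{ with }\|P\|\leqslant1.\tag{3.3}$$

Indeed, take $y_1,\dots,y_m$ for $\varepsilon=2^{-n}$. Choose $m$ orthonormal bases of $\mathbb R^2$, no two of which contain parallel vectors. Sufficiently high tensor powers of them are orthonormal bases $(v_{ia})_{a\leqslant N}$ of some $\mathbb R^N$, with $|\langle v_{ia},v_{jb}\rangle|\leqslant c/8$ for $i\ne j$. Write $v\otimes y=(v(1)y,\dots,v(N)y,0,\dots)$ and put

$$U_n=\{v_{ia}\otimes y_i: i\leqslant m,\ a\leqslant N\}.$$

Since $B(v\otimes y,v'\otimes y')=\langle v,v'\rangle B(y,y')$, we have (3.2). By invariance of the trace, $N^{-1}\sum_aP(v_{ia}\otimes y)$ does not depend on $i$. It is a nonnegative form in $y$ of norm at most 1, so it is less than $4^{-n}$ at some $y_i$. This gives (3.3).

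*Step 2.* Let $X_n$ be the $\ell_2$-sum of $\mathbb R$ and of one copy of $Z$ for each word $\nu$ of length $0\leqslant|\nu|<n$ in the alphabet $U_n$. For $x=(t,(x_\nu))\in X_n$ put

$$Q_n(x)=t^2+\sum_\nu Q(x_\nu).$$

To a word $\omega=u_1\cdots u_n$ assign the vector $w_\omega\in X_n$ with coordinates

$$t=2^{-n},\qquad x_{u_1\cdots u_l}=2^{l+1-n}u_{l+1}\quad(0\leqslant l<n),$$

and all other coordinates zero. Let $L_n$ be the convex cone generated by these finitely many vectors.

Let $x=\sum a_\omega w_\omega$ with $a_\omega\geqslant0$. Denote by $a(\nu)$ the sum of $a_\omega$ over the words $\omega$ beginning with $\nu$, and put

$$E_l=\sum_{|\nu|=l}a(\nu)^2,\qquad S=\sum_{l=0}^n4^{l-n}E_l .$$

If $|\nu|=l<n$, then $x_\nu=2^{l+1-n}\sum_ua(\nu u)u$ and $\sum_ua(\nu u)=a(\nu)$. The triangle inequality gives

$$\|x\|^2\leqslant4^{-n}E_0+\sum_{l<n}4^{l+1-n}E_l\leqslant5S,$$

while (3.2) gives

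$$Q_n(x)\geqslant4^{-n}E_0+\sum_{l<n}4^{l+1-n}\Big(cE_{l+1}-\frac c8E_l\Big)\geqslant\frac c2S .$$

Thus $Q_n(x)\geqslant\frac c{10}\|x\|^2$ on $L_n$.

*Step 3.* Let $X$ be the $\ell_2$-sum of the $X_n$, and let $L$ consist of the vectors whose $n$-th component lies in $L_n$ for every $n$. The form $\sum Q_n$ shows that $L$ is coercive.

Let $P$ be a nonnegative form on $X$ with $\|P\|\leqslant1$, and fix $n$. Using (3.3), choose $u_1,\dots,u_n$ successively so that $P<4^{-n}$ at the vector $u_{l+1}$ placed in the coordinate $u_1\cdots u_l$. Since $P^{1/2}$ is a seminorm, the resulting word satisfies

$$P(w_\omega)^{1/2}\leqslant2^{-n}+2^{-n}\sum_{l<n}2^{l+1-n}\leqslant3\cdot2^{-n},\qquad\|w_\omega\|\geqslant1 .$$

Hence $L$ is not Hilbertian. As $X$ is isomorphic to a complemented subspace of $\ell_2(Y)$, statement (iii) fails. ∎

**COROLLARY 3.1.** *For $1\leqslant p<2$, the space $\ell_p$ fails* (D′). *Consequently $\ell_2(\ell_p)$ and $L^2(L^p)$ fail* (H).

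*Proof.* For $m=2,4,8,\dots$, let $W$ be the symmetric Walsh–Hadamard matrix of order $m$, with entries $\pm1$ and columns $w_j$. By the Riesz–Thorin theorem, $W\otimes W$ has norm at most $m^{2/p'}$ from $\ell_p^{m^2}$ to $\ell_{p'}^{m^2}$. Represent $\ell_p$ as the $\ell_p$-sum of the spaces $\ell_p^{m^2}\oplus_p\ell_p^{m^2}$, with elements $y=(x_m,x_m')_m$. Since $p\leqslant 2$, the form

$$Q(y)=\sum_mm^{-2/p'}\langle(W\otimes W)x_m,x_m'\rangle$$

is continuous.

In the $m$-th summand take $y_{ij}=m^{-1/p}(e_i\otimes w_j,\ w_i\otimes e_j)$. Since $W^2=mI$, we have $Q(y_{ij})=1$, and $\|y_{ij}\|^2\leqslant4$. Both $(m^{-1/2}e_i\otimes w_j)$ and $(m^{-1/2}w_i\otimes e_j)$ are orthonormal bases. Computing traces in the standard basis, we obtain for every nonnegative $P$

$$m^{-2}\sum_{i,j}P(y_{ij})\leqslant4m^{1-2/p}\|P\|\to0 .$$

So (3.1) is impossible for $c=1/8$. Now apply Theorem 3.1 and note that $\ell_2(\ell_p)$ is isometric to a complemented subspace of $L^2(L^p)$. ∎

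*Remark 3.1.* Property (D′) also passes to complemented subspaces. Thus for $1\leqslant p<2$ the space $L^p(0,1)$ has (H) but fails statement (ii). The restriction to cones in Section 2 is therefore essential.

## § 4. MIXED NORMS WITH EXPONENTS ON BOTH SIDES OF 2

**THEOREM 4.1.** *If $1<p<2<q<\infty$, then both $L^q(L^p)$ and $L^p(L^q)$ fail* (S).

One construction serves both spaces. For functions of $(s,t)\in(0,1)^2$, put $X_1=L^q_t(L^p_s)$ and $X_2=L^p_s(L^q_t)$. By the inequalities of Minkowski and Hölder,

$$\|x\|_{X_1}\leqslant\|x\|_{X_2}\leqslant\|x\|_{L^q}.\tag{4.1}$$

The symbol $\lesssim$ denotes inequality up to a constant depending only on $p$ and $q$.

We use sparse independent random variables, as Rosenthal did in [14], and the following form of his inequality. If $Z_i$ are independent, $0\leqslant Z_i\leqslant b$ and $1\leqslant r<\infty$, then

$$\Big\|\sum Z_i\Big\|_r\leqslant c_r\Big(\sum\mathbb EZ_i+b\Big).\tag{4.2}$$

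Indeed, if $\kappa>0$ denotes the last bracket, then $\mathbb E\exp(\sum Z_i/\kappa)\leqslant\prod(1+2\mathbb EZ_i/\kappa)\leqslant e^2$.

Put

$$\gamma=\frac1{q'}-\frac12\in\Big(0,\frac12\Big),\qquad\rho_n=2^{-n},\qquad\eta_n=\rho_n^{2+1/\gamma}\leqslant\rho_n^4,\qquad b_n=\eta_n\exp(1/\eta_n),$$

and choose integers $N_n\geqslant n^2b_n/\rho_n$. The indices are the triples $\alpha=(n,j,k)$ with $n\geqslant1$ and $1\leqslant j,k\leqslant N_n$. A *row* is obtained by fixing $(n,j)$, and a *column* by fixing $(n,k)$.

Choose the following mutually independent random variables.

- The functions $\zeta_{nj}(s)$ equal $1/\rho_n$ with probability $\rho_n$, and $0$ otherwise.
- The functions $\xi_{nk}(t)$ are distributed as $(\eta_n/\theta)\mathbf 1_{\{\theta>\exp(-1/\eta_n)\}}$, with $\theta$ uniform on $(0,1)$.
- The functions $r_\alpha(t)$ and $r'_\alpha(t)$ are symmetric random signs.

Both $\zeta_{nj}$ and $\xi_{nk}$ have mean 1. Moreover, since $q'<2$,

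$$0\leqslant\xi_{nk}\leqslant b_n,\qquad\mathbb P(\xi_{nk}>\lambda)\leqslant\eta_n/\lambda\quad(\lambda>0),\qquad\|\xi_{nk}^{1/2}\|_{q'}\lesssim\eta_n^{1/2}.\tag{4.3}$$

Define

$$\varphi_\alpha=r_\alpha(\zeta_{nj}\xi_{nk})^{1/2},\qquad\psi_\alpha=r_\alpha'(\zeta_{nk}\xi_{nj})^{1/2}.$$

These bounded functions, together with the constant 1, are orthonormal in $L^2$. Rows and columns have opposite roles in the two systems, and this is what makes the next estimate possible.

**LEMMA 4.1.** *For all $x\in X_1$,*

$$\sum_\alpha|\langle x,\varphi_\alpha\rangle\langle x,\psi_\alpha\rangle|\lesssim\|x\|_{X_1}^2 .$$

*Proof.* Let $\|x\|_{X_1}\leqslant1$, and write $u_\alpha=|\langle x,\varphi_\alpha\rangle|$, $v_\alpha=|\langle x,\psi_\alpha\rangle|$. For a finitely supported family $\mu_\alpha\geqslant0$ with sum at most 1, put $\mu^T_{njk}=\mu_{nkj}$ and

$$R_{nj}(t)=\sum_k\mu_{njk}\xi_{nk}(t),\qquad R=\sum_{n,j}R_{nj},\qquad\Phi(\mu)=\Big\|\Big(\sum_{n,j}R_{nj}\zeta_{nj}\Big)^{1/2}\Big\|_{L^{q'}_t(L^{p'}_s)}.$$

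Note that $\mathbb ER\leqslant1$. We have

$$\sum\mu_\alpha^{1/2}u_\alpha\lesssim\Phi(\mu),\qquad\sum\mu_\alpha^{1/2}v_\alpha\lesssim\Phi(\mu^T).\tag{4.4}$$

To see this, bound the first sum by the norm of $\sum\pm\mu_\alpha^{1/2}\varphi_\alpha$ in $X_1^*=L^{q'}_t(L^{p'}_s)$, for suitable signs. Condition on the $\xi_{nk}$, raise the moment in the signs $r_\alpha$ from $q'$ to $p'$ by Jensen's inequality, and apply Khintchine's inequality. The second sum is treated in the same way.

*Step 1. There is $c_0=c_0(p,q)$ such that the sum of $u_\alpha v_\alpha$ over any row or column with first index $n$ is at most $c_0\rho_n$.*

Let $\mu$ be supported in the row $(n,j)$. Since all the $\zeta_{ni}$ are at most $1/\rho_n$,

$$\Phi(\mu)\leqslant\rho_n^{-1/2}\|R^{1/2}\|_{q'}\leqslant\rho_n^{-1/2},\qquad\Phi(\mu^T)\leqslant\rho_n^{-1/2}\|\xi_{nj}^{1/2}\|_{q'}\lesssim(\eta_n/\rho_n)^{1/2}.$$

By (4.4) and duality in $\ell_2$, these bounds also hold, up to constants, for the $\ell_2$-norms of $u$ and $v$ on the row. Hence the row sum is $\lesssim\eta_n^{1/2}/\rho_n\leqslant\rho_n$. For columns, interchange $u$ and $v$.

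*Step 2. If $m_{nj}:=\sum_k\mu_{njk}\leqslant\rho_n$ for every row, then $\Phi(\mu)\lesssim1$.*

Fix a row and put $Z_k=\mu_{njk}\xi_{nk}$. By (4.3), the probability that some $Z_k$ exceeds $\rho_n$ is at most $\eta_nm_{nj}/\rho_n$. Also,

$$\mathbb E\min(Z_k,\rho_n)^2=\int_0^{\rho_n}2\lambda\,\mathbb P(Z_k>\lambda)\,d\lambda\leqslant2\eta_n\rho_n\mu_{njk}.$$

Thus $\sum_k\min(Z_k,\rho_n)$ has mean at most $\rho_n$ and variance at most $2\eta_n\rho_nm_{nj}$. Chebyshev's inequality now gives

$$\mathbb P(R_{nj}>2\rho_n)\leqslant3\eta_nm_{nj}/\rho_n .$$

Therefore the set $G_n=\{t:\max_jR_{nj}(t)>2\rho_n\}$ has measure at most $3\eta_n/\rho_n$.

Fix $t$. The terms $R_{nj}(t)\zeta_{nj}$ with $t\notin G_n$ are independent functions of $s$ bounded by 2, so (4.2) applies to their sum. For each remaining $n$, use $\sum_jR_{nj}(t)\zeta_{nj}\leqslant R(t)/\rho_n$. We obtain

$$\Big\|\Big(\sum_{n,j}R_{nj}(t)\zeta_{nj}\Big)^{1/2}\Big\|_{L^{p'}_s}\lesssim(R(t)+2)^{1/2}+\sum_n\rho_n^{-1/2}\mathbf 1_{G_n}(t)R(t)^{1/2}.$$

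Taking the norm in $L^{q'}_t$ and using Hölder's inequality, we get

$$\Phi(\mu)\lesssim1+\sum_n\rho_n^{-1/2}(\eta_n/\rho_n)^\gamma=1+\sum_n\rho_n^{1/2+\gamma}\lesssim1 .$$

*Step 3.* Let $\Lambda$ be the sum of $u_\alpha v_\alpha$ over a finite set of indices. We may assume that $\Lambda>c_0$. Put $\mu_\alpha=u_\alpha v_\alpha/\Lambda$ on this set and $\mu_\alpha=0$ elsewhere. By Step 1, both $\mu$ and $\mu^T$ satisfy the assumption of Step 2. Hence, by (4.4),

$$\Lambda^{1/2}=\sum\mu_\alpha^{1/2}(u_\alpha v_\alpha)^{1/2}\leqslant\Big(\sum\mu_\alpha^{1/2}u_\alpha\Big)^{1/2}\Big(\sum\mu_\alpha^{1/2}v_\alpha\Big)^{1/2}\lesssim1 .$$

The lemma follows. ∎

*Proof of Theorem 4.1.* Let $X$ be $X_1$ or $X_2$. By Lemma 4.1 and (4.1),

$$Q(x)=\langle x,1\rangle^2+\sum_\alpha\langle x,\varphi_\alpha\rangle\langle x,\psi_\alpha\rangle$$

is a continuous quadratic form on $X$. Let $L$ be the closure in $X$ of the convex cone of finite sums

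$$x=\tau+\sum h_\alpha(\varphi_\alpha+\psi_\alpha),\qquad\tau\geqslant0,\quad|h_{njk}|\leqslant n\tau/N_n.\tag{4.5}$$

For such a sum $Q(x)=\tau^2+|h|_2^2$. We claim that

$$\Big\|\sum h_\alpha\varphi_\alpha\Big\|_{L^q}^2+\Big\|\sum h_\alpha\psi_\alpha\Big\|_{L^q}^2\lesssim\tau^2+|h|_2^2.\tag{4.6}$$

The sum of $h_\alpha^2$ over a row or column with first index $n$ is at most $n^2\tau^2/N_n\leqslant\rho_n\tau^2/b_n$. Define $R_{nj}$ and $R$ as above, with $\mu_\alpha=h_\alpha^2$. Then $R_{nj}\zeta_{nj}\leqslant\tau^2$. Moreover, $R$ has mean $|h|_2^2$ and is the sum of the independent variables $(\sum_jh_{njk}^2)\xi_{nk}\leqslant\tau^2$. Apply Khintchine's inequality, then (4.2) in $s$, and then (4.2) in $t$:

$$\Big\|\sum h_\alpha\varphi_\alpha\Big\|_{L^q}^2\lesssim\Big\|\sum R_{nj}\zeta_{nj}\Big\|_{L^{q/2}}\lesssim\|R+\tau^2\|_{q/2}\lesssim|h|_2^2+\tau^2 .$$

The estimate for $\psi_\alpha$ is symmetric. This proves (4.6), and by (4.1) the cone $L$ is coercive.

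Suppose that, on a ball around $0$, a function $g$ is convex, has a derivative with Lipschitz constant $\Gamma$, and satisfies $g(0)=0$ and $g(x)\geqslant\sigma\|x\|^2$ for $x\in L$. If $w\pm v$ lie in the ball, then

$$\tfrac12\big(g(w+v)+g(w-v)\big)\leqslant g(w)+\Gamma\|v\|^2.\tag{4.7}$$

Fix $n$, write $N=N_n$, and let $\varepsilon_j,\varepsilon'_k$ $(j,k\leqslant N)$ be new independent random signs. Put

$$y_j=\frac1N\sum_k\varepsilon_k'\varphi_{njk},\qquad z_k=\frac1N\sum_j\varepsilon_j\psi_{njk},\qquad y=\sum_j\varepsilon_jy_j,\qquad z=\sum_k\varepsilon_k'z_k .$$

The vector $x=1/n+y+z$ has the form (4.5), with $\tau=1/n$ and $h_{njk}=\varepsilon_j\varepsilon_k'/N$. Thus $x\in L$ and $Q(x)\geqslant1$, so that $\|x\|^2\geqslant1/\|Q\|$.

By (4.6), the vector $x$ and all partial sums of $y$ and $z$ are bounded independently of $n$ and of the signs. Fix $\lambda>0$, independent of $n$, so small that these vectors and the constant 1 lie in the ball after multiplication by $3\lambda$.

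Each $y_j$ is the product of $\zeta_{nj}^{1/2}$ and a function of $t$. By Khintchine's inequality, (4.2) and $b_n\leqslant N$,

$$\|y_j\|_X^2\lesssim\rho_n^{2/p-1}N^{-2}\Big\|\sum_k\xi_{nk}\Big\|_{q/2}\lesssim\rho_n^{2/p-1}/N .$$

Keep the $\varepsilon_k'$ fixed and apply (4.7) to the signs $\varepsilon_j$ one at a time. This gives

$$\mathbb Eg(3\lambda y)\lesssim\Gamma\lambda^2\rho_n^{2/p-1}.$$

The same bound holds for $z$ by symmetry. By convexity, with $c_1=c_1(p,q)$,

$$\frac{\sigma\lambda^2}{\|Q\|}\leqslant\mathbb Eg(\lambda x)\leqslant\frac13\Big(g(3\lambda/n)+\mathbb Eg(3\lambda y)+\mathbb Eg(3\lambda z)\Big)\leqslant\frac13g(3\lambda/n)+c_1\Gamma\lambda^2\rho_n^{2/p-1}.$$

Since $p<2$, the right-hand side tends to $0$ as $n\to\infty$. This contradiction proves the theorem. ∎

## § 5. THE CLASSIFICATION AND ITS CONSEQUENCES FOR PROBLEM (I)

**THEOREM 5.1.** *Let $X=L^{p_1}(L^{p_2}(\cdots L^{p_d}))$ over $(0,1)^d$, with $1<p_i<\infty$.*

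*a) $X$ has* (H) *if and only if either all $p_i\geqslant2$, or there is $m\geqslant1$ such that $p_1,\dots,p_m<2$ and $p_i=2$ for $i>m$.*

*b) $X$ has* (S) *if and only if all $p_i\geqslant2$ or all $p_i\leqslant2$.*

*c) If either property fails, it fails for a coercive cone with nonempty interior. On that cone the norm of $X$ is not equivalent to the norm of any inner product on $X$, continuous or not.*

*Proof.* Sufficiency in a) and b) is Theorem 2.2. For $i<j$, integration over the other variables is a contractive projection of $X$ onto a copy of $L^{p_i}(L^{p_j})$. If some exponent is less than 2 and another is greater than 2, Theorem 4.1 shows that (S) fails, and hence so does (H). In the only remaining case there are $i<j$ with $p_i=2>p_j$, and (H) fails by Corollary 3.1.

To prove c), let $L$ be a coercive cone for which the property fails, with a form $Q$ satisfying (1.1). Since $X$ contains a complemented copy of $\ell_{p_1}$, it is isomorphic to $\mathbb R\oplus X$. Consider the closed convex cone

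$$\widetilde L=\{(t,x)\in\mathbb R\oplus X:\operatorname{dist}(x,L)\leqslant t\},$$

which has $(1,0)$ in its interior. For $(t,x)\in\widetilde L$, write $x=l+w$ with $l\in L$ and $\|w\|\leqslant2t$. Then

$$Q(x)\geqslant\sigma\|l\|^2-4\|Q\|\,t\|l\|-4\|Q\|t^2 .$$

It follows that $Q(x)+ct^2$ satisfies (1.1) on $\widetilde L$, with another constant, when $c$ is large. Since $\widetilde L\supset\{0\}\times L$, the property fails for $\widetilde L$ as well.

Finally, $(t,x)=(\|x\|,x)+(t-\|x\|)(1,0)$, and both $(\|x\|,x)$ and $(1,0)$ lie in $\widetilde L$. Hence a seminorm bounded by a multiple of the norm on $\widetilde L$ is continuous. An inner product whose norm is equivalent to the given one on $\widetilde L$ would therefore make $\widetilde L$ Hilbertian, which it is not. ∎

We now return to Problem (I). We use the approximation theorem [1, Theorem 2.2]: if $F$ is continuously differentiable and $\bar x$ is regular, then $\operatorname{dist}(x-\bar x,L)=o(\|x-\bar x\|)$ as $x\to\bar x$ through feasible points.

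**THEOREM 5.2.** *a) Let $F$ be continuously differentiable, let $\bar x$ be a regular point of Problem* (I), *and let (1.1) hold. If $X$ has* (H), *there is a bounded operator $T$ from $X$ into a Hilbert space such that*

$$\|x-\bar x\|\leqslant\|T(x-\bar x)\|\quad\text{for all feasible }x\text{ near }\bar x.\tag{5.1}$$

*If $X$ has no complemented copy of $\ell_2$, then $T$ can be taken of finite rank.*

*b) If $X$ fails* (H), *there is a problem* (I) *with a quadratic objective and a regular stationary point at which (1.1) holds, but (5.1) holds for no such $T$.*

*Proof.* a) By (H), or by Theorem 2.1, choose $T$ with $\|Tx\|\geqslant2\|x\|$ on $L$. For feasible $x$ the approximation theorem gives

$$\|T(x-\bar x)\|\geqslant2\|x-\bar x\|-o(\|x-\bar x\|),$$

and (5.1) follows.

b) Let $K\subset X$ be a coercive cone which is not Hilbertian, with form $Q$. Take $C=Y=X$, $F(x)=x$ and $f=Q$. The point $\bar x=0$ is regular and stationary with multiplier $0$, and its linearizing cone is $K$. Thus (1.1) holds. By homogeneity, (5.1) would make $K$ Hilbertian. ∎

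*Remark 5.1.* Mixed norms with an exponent $1$ or $\infty$ are covered only in part. For example, $L^1$ and $L^\infty$ have (H), while $L^2(L^1)$ does not. We have not classified the remaining endpoint cases.
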